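# Which Adaptive Optimizers Have a Central Flow? A Reciprocity Criterion in Quadratic Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Central flow describes an optimizer at the edge of stability by averaging out its oscillations. Regis and Chewi derived the central flows of the Adam family from a variational object, the edge coupling, and left other optimizers open. Here we show that this variational structure is necessary. We study adaptive methods with momentum on valley losses that are quadratic in the preconditioned weights, in the limit $\beta_2\to1$ with a vanishing noise floor. Call a method *reciprocal* if oscillations push its second-moment state down the gradient of the edge coupling in some metric. For methods with no redundant state, at least three weights, and at least three state variables, we prove that the slow variables converge to a continuous deterministic flow on every such loss *if and only if* the method is reciprocal. The limit is then the central flow, for any number of critical eigenvalues. Adam, full-matrix Adam, and one-sided Shampoo are reciprocal. Shampoo, Adafactor, and SOAP, taken without grafting, clipping, or stale eigenbases, each have losses on which no such flow exists. For SOAP, and for Adafactor on square layers of size at least 17, the failure is robust: an open set of convex quadratics and stable initial states produces a loss spike of order at least $1/(1-\beta_2)$.

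## 1 Introduction

Cohen et al. (2021) found that full-batch training drives the sharpness up to the stability threshold of the optimizer and keeps it there. Adaptive methods do the same with the preconditioned sharpness (Cohen et al., 2022). The iterates oscillate, and the oscillations feed back on the weights and the preconditioner to hold the sharpness in place.

Central flow (Cohen et al., 2025) replaces these oscillations with a Lagrange multiplier. Its equations can be written down for nearly any optimizer. Regis and Chewi (2026c) showed that for gradient descent and the Adam family they have more structure: they are generated by the edge coupling of Litman (2026). They left open whether the flows provably track the iterates, and whether the framework reaches other optimizers.

One might expect the edge coupling to be a convenience, and every reasonable optimizer to have an averaged description of some kind. We show that this expectation is false.

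We work in a valley whose loss is quadratic in the preconditioned weights. The remaining weights are trained by gradient descent and control the Hessian. We let $\beta_2\to1$ and include a vanishing noise floor. A method *has a central flow* if its slow variables converge to a deterministic limit that depends continuously on the initial state. The definition does not prescribe any equation for the limit.

**Reciprocity is sufficient.** An oscillation along one direction changes the step size along other directions. For a reciprocal method, this response is symmetric and positive. We show that every reciprocal method tracks its central flow through the onset of instability and through any change in the number of critical eigenvalues.

**Reciprocity is necessary.** Our main result is the converse. At the edge of stability, a perturbation of the state is projected onto the boundary of the stable region. For a nondegenerate response, we prove that either these projections are all orthogonal in one metric or some product of them expands. From an expanding product we build a smooth loss on which the limit cannot be continuous.

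**Beyond the Adam family.** The criterion excludes Shampoo with any positive exponent, as well as Adafactor and SOAP. In the last two, an oscillation can even *increase* the step size in its own direction. Self-stabilization then fails on a fixed convex quadratic.

### 1.1 Contributions

All results concern the model of Section 3.

- A classification of the adaptive methods that have a central flow on every valley loss, assuming no redundant state and dimensions at least three (Section 4).
- A tracking theorem for all reciprocal methods (Sections 5 and 6).
- A rigidity theorem for products of oblique projections, and a construction that turns its failure into a loss with no central flow (Section 7).
- Explicit quadratics on which Shampoo has no central flow, and on which SOAP and Adafactor spike (Section 8).

## 2 Related Work

**Edge of stability.** Damian et al. (2023) proved self-stabilization for gradient descent with one unstable eigenvalue. Central flow, rod flow (Regis and Chewi, 2026a,b), and edge flow (Marion, 2026) are continuous-time models supported by experiments. Berthier (2026) proposed a sharp-valley limit, which our model adapts, and derived the central flow of gradient descent formally. Triggiano (2026) proved an averaging principle for gradient descent with one fixed unstable direction. Fong and Yang (2026) and Loh et al. (2026) study Adam and RMSProp on quadratics. Closest to our criterion is Appendix F of Regis and Chewi (2026c). It notes that a self-adjoint positive response yields a convex program, and it exhibits a second-moment metric for RMSProp, Adam, and AdamW. We know of no earlier result showing that this structure is necessary.

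**Structured preconditioners.** Shampoo (Gupta et al., 2018), Adafactor (Shazeer and Stern, 2018), and SOAP (Vyas et al., 2025) use factored statistics. Gupta et al. (2017) derive preconditioners from a convex potential. Xie et al. (2025) show that matrix subalgebras suffice for a unified regret analysis, which covers one-sided but not two-sided Shampoo. Khona et al. (2026) report loss spikes in SOAP caused by stale statistics. The spikes of Section 8 need no staleness.

**Oblique reflection.** Central flow is a reflection problem. Oblique reflection in an orthant can have several solutions (Mandelbaum, 1989; Bernard and El Kharroubi, 1991), and our branching construction follows the self-similar pattern of those examples. Dupuis and Ishii (1991) obtain stability from an invariant norm. Uniqueness under symmetry is classical (Mielke and Theil, 2004; Stewart, 2008). Our rigidity theorem is related to Kakutani's (1939) characterization of Euclidean norms by contractive projections. That theorem does not apply here, because only hyperplanes coming from rank-one matrices are available.

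## 3 Background

We describe the optimizers, their central flow equation, and the role of the edge coupling.

### 3.1 Setup

Let $\mathrm{Sym}$ be the symmetric $d\times d$ matrices with the trace inner product. A superscript $*$ denotes an adjoint.

An *adaptive method* has an open cone of states $\mathcal V\subset\mathbb R^n$, a linear *statistic* $Q_\nu:\mathrm{Sym}\to\mathbb R^n$, and a *step matrix* $S(\nu)\succ0$. Both depend smoothly on $\nu\in\mathcal V$. We always assume:

- **(A1)** Some linear functional $\ell$ satisfies $\ell(Q_\nu[gg^\top])>0$ for all $\nu$ and all $g\ne0$.
- **(A2)** $DS(\nu)[\nu]\prec0$ for all $\nu$.

Thus the state registers every gradient, and scaling it up shortens the step. For Adam, $Q[gg^\top]=g^{\odot2}$ and $S(\nu)=\eta\operatorname{diag}(\sqrt\nu+\epsilon_0)^{-1}$.

A *valley loss* is a smooth function
$$L(w,\theta)=\tfrac12w^\top H(\theta)w+h(\theta),\qquad H(\theta)\succ0,$$
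with $w\in\mathbb R^d$ and $\theta\in\mathbb R^{d'}$. The case $d'=0$ is a fixed quadratic. Fix $\beta\in[0,1)$ and write $\varepsilon=1-\beta_2$. With $g_t=H(\theta_t)w_t$, the iterates are
$$
\begin{aligned}
m_{t+1}&=\beta m_t+(1-\beta)g_t, &
\nu_{t+1}&=(1-\varepsilon)\nu_t+\varepsilon Q_{\nu_t}[g_tg_t^\top],\\
w_{t+1}&=w_t-S(\nu_{t+1})m_{t+1}+\sigma\xi_t,\quad &
\theta_{t+1}&=\theta_t-\varepsilon\nabla_\theta L(w_t,\theta_t).
\end{aligned}\tag{1}
$$
The iteration stops if $\nu_t$ leaves $\mathcal V$. In the variable $\tilde w=\sqrt\varepsilon\,w$, the function $\varepsilon L$ is the sharp valley $\frac12\tilde w^\top H\tilde w+\varepsilon h$.

The $\xi_t$ are independent and uniform on $[-1,1]^d$. They play the role of the rounding noise in Regis and Chewi (2026c). We fix any noise level $\sigma=\sigma(\varepsilon)>0$ such that
$$\sigma\to0\quad\text{and}\quad\varepsilon\log(1/\sigma)\to0\qquad\text{as }\varepsilon\to0.$$

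### 3.2 Central Flow

The *slow variables* are $x=(\theta,\nu)$, and the *fast variables* are $z=(w,m)$. Define
$$\rho=\frac{1-\beta}{1+\beta},\qquad C(\theta)=\frac2\rho H(\theta)^{-1},\qquad\Lambda(x)=C(\theta)-S(\nu).$$
We call $\Lambda$ the *slack*. The feasible region $\Omega=\{\Lambda\succeq0\}$ is where $\lambda_{\max}(SH)\le2/\rho$.

The slow variables satisfy
$$x_{t+1}=x_t+\varepsilon b(x_t)+\varepsilon\mathcal R_{x_t}[g_tg_t^\top],\tag{2}$$
where $b(x)=(-\nabla h(\theta),-\nu)$ and $\mathcal R_x[\Gamma]=\big(\frac\rho4DC(\theta)^*[\Gamma],\,Q_\nu[\Gamma]\big)$. In the slow time $\tau=\varepsilon t$, the *central flow equation* is
$$\boxed{\;dx=b(x)\,d\tau+\mathcal R_x[d\Gamma],\qquad\Lambda(x)\succeq0,\qquad\Lambda(x)\,d\Gamma=0.\;}\tag{3}$$
A solution is a continuous path $x$ for which (3) holds with some atomless positive semidefinite matrix measure $d\Gamma$. If $\Sigma$ is the covariance of the oscillating weights, then $d\Gamma=H\Sigma H\,d\tau$. The first component of $\mathcal R$ is then the sharpness-reduction force $-\frac12\nabla_\theta\langle H,\Sigma\rangle$.

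**Definition.** A method *has a central flow* on a loss if each point of $\Omega$ has a neighborhood $O$ in $\Omega$, a time $T>0$, and a continuous map $F:[0,T]\times O\to\mathbb R^{d'}\times\mathcal V$ with the following property. For every $x_0\in O$, the iterates started from $x_0$ and $z_0=0$ satisfy
$$\max_{t\le T/\varepsilon}|x_t-F(\varepsilon t,x_0)|\to0\quad\text{in probability.}$$

### 3.3 Edge Coupling

On the valley floor, the truncated edge coupling of Regis and Chewi becomes
$$\widetilde\Psi(\theta,\nu,\Sigma)=h(\theta)+\tfrac12\big\langle H(\theta)-\tfrac2\rho S(\nu)^{-1},\Sigma\big\rangle.$$
When $\Sigma$ is supported on critical directions, $\nabla_\nu\widetilde\Psi=\frac\rho4DS(\nu)^*[H\Sigma H]$. The oscillations actually move the state with velocity $Q_\nu[H\Sigma H]$. Is this motion a descent on $\widetilde\Psi$ in some metric?

**Definition.** A method is *reciprocal* if there is a smooth field of symmetric matrices $W(\nu)\succ0$ such that
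$$\boxed{\;W(\nu)\,Q_\nu=-DS(\nu)^*.\;}\tag{4}$$

To test this condition, define the *response operator* and its kernel:
$$\mathsf B_\nu=-DS(\nu)\circ Q_\nu,\qquad k_\nu(u,v)=u^\top\mathsf B_\nu[vv^\top]u.$$
The number $k_\nu(u,v)$ measures how much an oscillation along $v$ shortens the step along $u$. Under (4), $\mathsf B=Q^*WQ$, so $k_\nu(u,v)=k_\nu(v,u)$. The name alludes to Onsager's reciprocal relations.

## 4 Central Flow and Reciprocity

We state the two implications and combine them into a classification.

**Theorem 1 (Sufficiency).** *Consider a reciprocal method on a valley loss. From each $x_0\in\Omega$, equation (3) has a unique solution $x(\tau)$. It exists until it leaves every compact subset of $\Omega$, and it depends continuously on $x_0$. If it exists on $[0,T]$, and the initial data satisfy $x_0^\varepsilon\to x_0$ and $\varepsilon|z_0^\varepsilon|^2\to0$, then*
$$\max_{t\le T/\varepsilon}\big(|x_t-x(\varepsilon t)|+\varepsilon|z_t|^2\big)\to0\quad\text{in probability.}$$

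**Theorem 2 (Necessity).** *Let $d\ge3$, and suppose that a method has a central flow on every valley loss with $d'\le1$. Let $\nu$ be a state at which the range of $\mathsf B_\nu$ has dimension at least three and contains a positive definite matrix. Then $\mathsf B_\nu$ is self-adjoint and positive semidefinite.*

A method is *minimal* if $Q_\nu$ is onto and $DS(\nu)$ is injective at every state. This is what we mean by having no redundant state.

**Theorem 3 (Classification).** *For a minimal method with $d,n\ge3$, the following are equivalent.*

1. *The method has a central flow on every valley loss.*
2. *$\mathsf B_\nu$ is self-adjoint and positive semidefinite at every state.*
3. *The method is reciprocal.*

*If $Q$ does not depend on $\nu$ and $\mathcal V$ is convex, they are also equivalent to:*

4. *$S(\nu)=S_0+Q^*\nabla\varphi(\nu)$ for a constant matrix $S_0$ and a function $\varphi$ with $\nabla^2\varphi\prec0$.*

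In the last case, write $\nu=Q[M]$, where $M$ is the moving average of $gg^\top$. Statement 4 then says that the step matrix is the gradient of a concave function of $M$.

*Proof.* Theorem 1 gives $3\Rightarrow1$. For a minimal method, $\mathsf B_\nu$ has rank $n$, and its range contains $-DS(\nu)[\nu]\succ0$. So Theorem 2 gives $1\Rightarrow2$.

Assume 2. Then $\mathsf B=-DS\,Q=-Q^*DS^*$. Since $DS$ and $Q^*$ are injective, $\ker Q=\ker\mathsf B=\ker DS^*$. Hence (4) holds with the smooth invertible matrix $W=-DS^*Q^*(QQ^*)^{-1}$. The identity $\mathsf B=Q^*WQ$ shows that $W$ is symmetric and positive definite. This is 3.

For constant $Q$, condition (4) reads $DS=-Q^*W$. It says that $S=S_0+Q^*f$, where $Df=-W$ is symmetric and negative definite. By the Poincaré lemma, this is 4. ∎

## 5 Limits of the Iterates

We show that any continuous limit of the iterates solves (3). This section does not use reciprocity.

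### 5.1 The Fast Variables

The fast variables satisfy $z_{t+1}=A(\theta_t,\nu_{t+1})z_t+\sigma(\xi_t,0)$, where
$$A=\begin{pmatrix}I-(1-\beta)SH&-\beta S\\(1-\beta)H&\beta I\end{pmatrix}.$$
Each eigenvalue $\mu>0$ of $SH$ contributes a $2\times2$ block with characteristic polynomial $\alpha^2-(1+\beta-(1-\beta)\mu)\alpha+\beta$. Both roots lie inside the unit disk when $\mu<2/\rho$. They equal $-1$ and $-\beta$ when $\mu=2/\rho$. Beyond that, one root is below $-1$ and the other is inside the disk.

So $-1$ is the only possible eigenvalue of $A$ on the unit circle. It is semisimple, and
$$\ker(A+I)=\{(H^{-1}g,-\rho g):g\in\ker\Lambda\}.\tag{5}$$

Convexity gives $|m_{t+1}|^2\le\beta|m_t|^2+(1-\beta)|g_t|^2$. Hence, while $\theta$ is bounded,
$$\max_r|z_r|^2=O\big(|z_{t_0}|^2+\max_r|g_r|^2\big),\qquad\sum_r|z_r|^2=O\Big(|z_{t_0}|^2+\sum_r|g_r|^2\Big)\tag{6}$$
over any range of times starting at $t_0$.

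### 5.2 The Noise Floor

The noise prevents the iterates from resting at an unstable point. The first lemma is the standard invariant cone estimate. Both are proved in Appendix A.

**Lemma 1.** *Let $M$ be a matrix with spectral radius greater than one. Let $e_*$ have a nonzero component in its expanding spectral subspace. There are a norm, a cone containing $e_*$, and numbers $q>1$ and $\delta>0$ with the following property. If $e$ is in the cone and $\|e'-Me\|\le\delta\|e\|$, then $e'$ is in the cone and $\|e'\|\ge q\|e\|$.*

**Lemma 2.** *For any initial data, there are events $\mathcal E_\varepsilon$ with probability tending to one and the following property. For each $x_*\notin\Omega$ there is $\delta>0$ such that, for all $a,T>0$ and all small enough $\varepsilon$, no realization in $\mathcal E_\varepsilon$ satisfies*
$$|x_t-x_*|\le\delta,\qquad\varepsilon|z_t|^2\le\delta^2$$
*for $a/\varepsilon$ consecutive steps before time $T/\varepsilon$.*

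### 5.3 Identifying the Limit

Let $Z_t=\varepsilon\sum_{r<t}z_rz_r^\top$. We allow a general clock, which will be useful in Section 8.

**Lemma 3.** *Along a sequence $\varepsilon\to0$, take realizations in $\mathcal E_\varepsilon$. In each, take a stretch of the first $O(1/\varepsilon)$ iterates, reindexed from zero, on which $x_t$ stays in a fixed compact subset of $\mathbb R^{d'}\times\mathcal V$. Let $s_t$ be an increasing clock whose mesh tends to zero. Suppose that $\varepsilon t$, $x_t$, and $Z_t$, as functions of $s_t$, converge uniformly to continuous functions $\tau$, $x$, and $Z$. Let $d\Gamma=H\,dZ^{ww}H$, where $Z^{ww}$ is the weight block. Then*
$$dx=b(x)\,d\tau+\mathcal R_x[d\Gamma].$$
*The density of $dZ$ has range in $\ker(A+I)$, so $\Lambda\,d\Gamma=0$. Moreover, $d\tau=0$ wherever $x\notin\Omega$.*

*Proof.* The sums in (2) are Stieltjes sums with uniformly convergent integrands and monotone integrators. They converge to the stated equation.

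Continuity of $Z$ gives $\max_t\varepsilon|z_t|^2\to0$. The telescoping sum $\varepsilon\sum(z_{t+1}z_{t+1}^\top-z_tz_t^\top)$ therefore vanishes in the limit on every interval. Its noise terms are $O\big(\varepsilon\sum(\sigma|z_t|+\sigma^2)\big)=O(\sigma)$. Hence $dZ=A\,dZ\,A^\top$.

Write the density of $dZ$ with respect to its trace as $PP^\top$, with $P$ of full column rank. Then $AP=PU$ for an orthogonal matrix $U$. So the range of $P$ is invariant under $A$, with spectrum on the unit circle. It must lie in $\ker(A+I)$, and (5) gives $\Lambda\,d\Gamma=0$.

Finally, suppose that $x(s)\notin\Omega$. If $\tau$ were not constant near $s$, the iterates would violate Lemma 2. ∎

**Corollary 1.** *If a method has a central flow $F$, then each $F(\cdot,x_0)$ solves (3).*

*Proof.* Choose realizations in $\mathcal E_\varepsilon$ that converge uniformly to $F(\cdot,x_0)$. By (A1),
$$\varepsilon\sum_{t\le r<t'}|g_r|^2=O\big(|\nu_{t'}-\nu_t|+\varepsilon(t'-t)\big).$$
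Together with (6), this makes $Z_t$ bounded and asymptotically equicontinuous. Pass to a convergent subsequence and apply Lemma 3 with $s_t=\varepsilon t$. ∎

## 6 Reciprocity Is Sufficient

We prove Theorem 1. The main danger is a burst of oscillation that moves the slow variables a finite distance in negligible slow time.

### 6.1 No Jumps

**Lemma 4.** *Consider a reciprocal method and a point $x_*\in\Omega$. For every small $\delta>0$, the following holds once $\varepsilon,\sigma\le\delta^3$. If $|x_0-x_*|\le\delta^3$ and $\varepsilon|z_0|^2\le\delta^3$, then for all $t\le\delta^3/\varepsilon$,*
$$D_t:=\varepsilon\sum_{r\le t}|z_r|^2\le\delta\qquad\text{and}\qquad|x_t-x_*|=O(\delta).$$

*Proof.* A subscript $*$ denotes evaluation at $x_*$. Implied constants do not depend on $\delta$, $\varepsilon$, or $t$. Assume that $D_t\le\delta$. By (2), $|x_r-x_*|=O(\delta)$ for $r\le t+1$. We show that $\varepsilon|z_{t+1}|^2=O(\delta^2)$ and $D_t=O(\delta^{3/2})$. The lemma then follows by induction.

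*Stable directions.* Split $z=z^c+z^s$, where $z^c\in\ker(A_*+I)$ and $z^s$ lies in the complementary invariant subspace. On that subspace, $A_*$ contracts in a suitable norm. Since $z_{r+1}=A_*z_r+O(\delta|z_r|+\sigma)$,
$$\varepsilon\sum_{r\le t+1}|z_r^s|^2=O(\delta^3).\tag{7}$$

*Critical directions.* Let the columns of $U$ span $\ker\Lambda_*$, with $U^\top S_*U=I$. Define
$$v_r=w_r+\tfrac\beta{1+\beta}S_*m_r,\qquad a_r=\tfrac2{\rho^2}U^\top v_r,\qquad\Lambda_r=\Lambda(\theta_r,\nu_{r+1}).$$
The momentum update gives $\frac\beta{1+\beta}(m_{r+1}+m_r)=m_{r+1}-\rho g_r$. Therefore
$$v_{r+1}+v_r=\rho\Lambda_rg_r+\big(S_*-S(\nu_{r+1})\big)(m_{r+1}-\rho g_r)+\sigma\xi_r.\tag{8}$$
With frozen coefficients and no noise, (8) shows that $A_*$ reverses the sign of $a$. So $a$ vanishes on the stable subspace. On the vectors (5), direct substitution gives $g=Ua$ and $m_{r+1}=\rho g_r$. Hence both $g_r-Ua_r$ and $m_{r+1}-\rho g_r$ are $O(|z_r^s|+\delta|z_r|)$.

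Now use $|a_{r+1}|^2-|a_r|^2=|a_{r+1}+a_r|^2-2\langle a_r,a_{r+1}+a_r\rangle$ and $U^\top\Lambda_*=0$. We obtain
$$|a_{r+1}|^2-|a_r|^2=-\tfrac4\rho\,g_r^\top(\Lambda_r-\Lambda_*)g_r+O\big(|z_r^s|^2+\delta^2|z_r|^2+\sigma|z_r|+\sigma^2\big).$$
Summing and using (7), we have for every $t'\le t$
$$\varepsilon|a_{t'+1}|^2+\tfrac4\rho\,\varepsilon\sum_{r\le t'}g_r^\top(\Lambda_r-\Lambda_*)g_r=O(\delta^3).\tag{9}$$
Since $\Lambda_r-\Lambda_*=O(\delta)$, equations (7) and (9) give $\varepsilon|z_r|^2=O(\delta^2)$ for $r\le t+1$.

*Symmetry.* Let $J_r=\varepsilon\sum_{j\le r}g_jg_j^\top$, with $J_{-1}=0$. By (2) and the last bound,
$$\Lambda_r-\Lambda_*=\widehat{\mathsf B}[J_r]+O(\delta^2),\qquad\widehat{\mathsf B}=\tfrac\rho4DC\,DC^*+Q^*WQ,$$
with all operators evaluated at $x_*$. Because $\widehat{\mathsf B}$ is self-adjoint and positive semidefinite,
$$\sum_{r\le t}\langle J_r-J_{r-1},\widehat{\mathsf B}J_r\rangle\ge\tfrac12\langle J_t,\widehat{\mathsf B}J_t\rangle\ge c\,(\operatorname{tr}J_t)^2.$$
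Here $c>0$ by (A1) and $W\succ0$. Substituting into (9) gives $\operatorname{tr}J_t=O(\delta^{3/2})$. By (6), $D_t=O(\delta^{3/2})$. ∎

### 6.2 Uniqueness

**Lemma 5.** *For a reciprocal method, solutions of (3) with the same initial point coincide.*

*Proof.* Let $\mathcal W(x)=\operatorname{diag}(\frac4\rho I,W(\nu))$. Then $\mathcal W(x)\mathcal R_x=D\Lambda(x)^*$. Take solutions $(x,\Gamma)$ and $(x',\Gamma')$, and work near a time at which they agree. With $e=x-x'$,
$$\langle\mathcal W(x)e,\mathcal R_x[d\Gamma]\rangle=\langle\Lambda(x)-\Lambda(x'),d\Gamma\rangle+O(|e|^2)\operatorname{tr}d\Gamma.$$
The first term on the right is nonpositive, since $\Lambda(x)\,d\Gamma=0$ and $\Lambda(x')\succeq0$. The same holds with the solutions exchanged. All remaining terms in the differential of $E=\langle e,\mathcal W(x)e\rangle$ are quadratic in $e$. So, for some constant $K$,
$$dE\le KE\,(d\tau+\operatorname{tr}d\Gamma+\operatorname{tr}d\Gamma').$$
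Gronwall's inequality gives $E=0$. ∎

### 6.3 Proof of Theorem 1

Fix $x_*\in\Omega$ and $\delta$ as in Lemma 4. Take realizations in $\mathcal E_\varepsilon$ and a starting time of size $O(1/\varepsilon)$, which we rename zero. Suppose that $\varepsilon|z_0|^2\to0$ and that the slow variables at this time converge to some $x_0\in\Omega$ with $|x_0-x_*|<\delta^3$.

On $0\le\varepsilon t\le\delta^3$, Lemma 4 confines $x_t$ to a compact set and bounds the variation of $x_t$ and $Z_t$. By Helly's theorem, a subsequence converges pointwise to $x(\tau)$ and $Z(\tau)$.

Let $\tau$ be an interior continuity point of $Z$. In a short window around it, $x_t$ stays close to $x(\tau)$ and $\varepsilon|z_t|^2$ is small. Lemma 2 forces $x(\tau)\in\Omega$. Continuity points are dense, so every left limit $x(\tau-)$ also lies in $\Omega$.

Now fix any $\tau>0$ and a small $\delta'>0$. Apply Lemma 4 at $x(\tau-)$ with parameter $\delta'$, starting from a continuity point just before $\tau$. It bounds the jump of $\operatorname{tr}Z$ at $\tau$ by $\delta'$. At $\tau=0$, apply it at $x_0$. Thus $Z$ is continuous. By monotonicity and (2), the convergence is uniform and $\max_t\varepsilon|z_t|^2\to0$.

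By Lemma 3, $x$ solves (3). By Lemma 5, it does not depend on the subsequence. We have proved existence and tracking for a time that is uniform on compact subsets of $\Omega$. Finitely many restarts cover any $[0,T]$ on which the solution exists.

For continuity, let $x_0^j\to x_0$ in $\Omega$. Suppose that infinitely many of the corresponding solutions deviate from $x$ by a fixed small amount before time $T$. Choose $\varepsilon_j\to0$ so that, with probability tending to one, the iterates from $x_0^j$ track their own solution to within $1/j$ up to its first such deviation. These iterates must also track $x$, which is a contradiction. ∎

## 7 Reciprocity Is Necessary

We prove Theorem 2. We study one critical direction first, and then a succession of them.

### 7.1 One Critical Direction

Fix a state $\nu_*$ and a unit vector $u$. Choose the fixed quadratic for which
$$C=S(\nu_*)+I-uu^\top.\tag{10}$$
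Near $\nu_*$, the slack has a simple smallest eigenvalue $\lambda(\nu)$ with unit eigenvector $v(\nu)$. Along a solution,
$$d\lambda=v^\top DS(\nu)[\nu]\,v\,d\tau+k_\nu(v,v)\operatorname{tr}d\Gamma.\tag{11}$$
The first coefficient is negative by (A2), and $\lambda(\nu_*)=0$. Feasibility and Corollary 1 now give the following.

**Lemma 6.** *If the method has a central flow on the quadratic (10), then $k_\nu(v,v)>0$ for pairs $(\nu,v)$ arbitrarily close to $(\nu_*,u)$.*

### 7.2 Products of Projections

What does an oscillation along $u$ do to a small perturbation $E$ of the slack? Its amplitude adjusts until $u^\top Eu=0$, and this changes $E$ by a multiple of $\mathsf B[uu^\top]$.

Fix a state, and let $V$ be the range of $\mathsf B$. Define $\mathsf r(u)=\mathsf B[uu^\top]\in V$ and the linear functional $\mathsf n(u)E=u^\top Eu$ on $V$. Then $k(u,v)=\mathsf n(u)\mathsf r(v)$. When $k(u,u)>0$, the adjustment is the projection
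$$\pi_uE=E-\frac{\mathsf n(u)E}{k(u,u)}\,\mathsf r(u)$$
onto the hyperplane $V_u=\ker\mathsf n(u)$.

**Proposition 1 (Rigidity).** *Let $d\ge3$ and $\dim V\ge3$. Suppose that $V$ contains a positive definite matrix and that $k(u,u)>0$ for some $u$. If every finite product of the $\pi_u$ has spectral radius at most one, then $\mathsf B$ is self-adjoint and positive semidefinite.*

*Proof.* Appendix B shows that $\{Eu:E\in V\}$ has dimension at least three for a dense open set of $u$. Choose a ball $O$ in this set such that $k(u,v)>0$ for all $u,v\in O$. Write $\mathsf n_i=\partial\mathsf n/\partial u_i$, so that $\mathsf n_iE=2(Eu)_i$. For $u\in O$,
$$\text{the restrictions of }\mathsf n_1,\dots,\mathsf n_d\text{ to }V_u\text{ span at least two dimensions.}\tag{12}$$

*Step 1: The products are bounded.* Every product $M$ has $|\operatorname{tr}M|\le\dim V$. Hence
$$\operatorname{tr}\big(M(I-\pi_u)(I-\pi_v)\big)=\frac{k(u,v)}{k(u,u)k(v,v)}\,\mathsf n(v)M\mathsf r(u)$$
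is at most $4\dim V$ in absolute value. As $u$ and $v$ range over $O$, the $\mathsf r(u)$ span $V$ and the $\mathsf n(v)$ span its dual. So the products are uniformly bounded.

*Step 2: Each hyperplane gets an inner product.* Along a piecewise smooth path $u(s)$ in $O$, transport vectors by
$$\frac{dE}{ds}=-\frac{(d\mathsf n/ds)E}{k(u,u)}\,\mathsf r(u).$$
This is Kato's (1950) parallel transport. It conserves $\mathsf n(u)E$, so it maps $V_{u(0)}$ invertibly onto $V_{u(1)}$. On $V_{u(s)}$, the projection $\pi_{u(s+\Delta)}$ agrees with an Euler step up to $O(\Delta^2)$. Every transport is therefore a limit of products, and all transports are uniformly bounded.

The transports around loops based at the center of $O$ form a bounded group. Averaging over its compact closure gives an invariant inner product. Transport it along radii. We obtain a smooth family of inner products on the $V_u$ that every transport preserves.

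Define the quadratic form $N_u(E)=\|\pi_uE\|_u^2$ on $V$. It is positive definite on $V_u$, and $\mathsf r(u)$ lies in its kernel. Transported vectors move parallel to $\mathsf r(u)$ and keep their length. So $\partial_iN$ vanishes on $V_u$. As polynomials on $V$, this means
$$\partial_iN=2\,\mathsf n\,f_i$$
for linear forms $f_i$ that depend smoothly on $u$.

*Step 3: The inner products come from a single form.* Mixed partial derivatives commute. Restricting $\partial_j\partial_iN=\partial_i\partial_jN$ to $V_u$ gives $\mathsf n_jf_i=\mathsf n_if_j$ there. By (12) and unique factorization, there is a smooth scalar $c(u)$ such that $f_i=-c\,\mathsf n_i$ on $V_u$ for all $i$. Thus $f_i+c\,\mathsf n_i$ is a multiple of $\mathsf n$, and
$$\partial_i(N+c\,\mathsf n^2)=\mu_i\,\mathsf n^2$$
for smooth scalars $\mu_i(u)$. Commute derivatives again, divide by $\mathsf n$, and restrict to $V_u$. We get $\mu_i\mathsf n_j=\mu_j\mathsf n_i$ on $V_u$. By (12), every $\mu_i$ is zero.

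So $N_*=N_u+c(u)\mathsf n(u)^2$ does not depend on $u$. Its bilinear form satisfies
$$N_*(\mathsf r(u),E)=\gamma(u)\,u^\top Eu,\qquad\gamma(u)=c(u)k(u,u).\tag{13}$$

*Step 4: The factor $\gamma$ is constant.* Take $E_0\succ0$ in $V$, and take $E_1\in V$ independent of it. By (13), we have the polynomial identity
$$N_*(\mathsf r(u),E_1)\,u^\top E_0u=N_*(\mathsf r(u),E_0)\,u^\top E_1u.$$
The form $u^\top E_0u$ is irreducible over the reals and does not divide $u^\top E_1u$. So it divides the quadratic $N_*(\mathsf r(u),E_0)$, and $\gamma$ is constant. It is nonzero because the $\mathsf r(u)$ span $V$ and $N_*\ne0$. The matrices $uu^\top$ with $u\in O$ span $\mathrm{Sym}$, so
$$\langle\Gamma,\mathsf B\Gamma'\rangle=\gamma^{-1}N_*(\mathsf B\Gamma,\mathsf B\Gamma')\qquad\text{for all }\Gamma,\Gamma'.\tag{14}$$
In particular, $\mathsf B$ is self-adjoint.

*Step 5: The factor $\gamma$ is positive.* Choose $u,v\in O$ with $E=\pi_u\mathsf r(v)\ne0$. Direct computation and (14) give
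$$\pi_u\pi_vE=\frac{k(u,v)^2}{k(u,u)k(v,v)}\,E,\qquad k(v,v)=\frac{k(u,v)^2}{k(u,u)}+\frac{N_u(E)}\gamma.$$
If $\gamma<0$, this eigenvalue exceeds one. So $\gamma>0$, hence $c(u)>0$, and $N_*$ is positive definite. By (14), $\mathsf B$ is positive semidefinite. ∎

### 7.3 From Expansion to Branching

An expanding product amplifies perturbations by a fixed factor. We now fit infinitely many repetitions of it into a finite time.

**Proposition 2.** *Suppose that at some state $\nu_*$ a product $\pi_{u_N}\cdots\pi_{u_1}$ has spectral radius greater than one. Then there is a valley loss with $d'=1$ on which the method has no central flow.*

*Proof.* Normalize the $u_i$ to be unit vectors.

*Step 1: Lift the projections.* Let $C_1=-DS(\nu_*)[\nu_*]\succ0$. For $\alpha\ge0$ and $u\in\{u_1,\dots,u_N\}$, define on $\mathbb R^n$
$$r_u=Q_{\nu_*}[uu^\top]+\alpha(u^\top C_1u)\nu_*,\qquad n_ue=-u^\top DS(\nu_*)[e]u,\qquad\Pi_u=I-\frac{r_un_u}{n_ur_u}.$$
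Note that $n_ur_u>0$. At $\alpha=0$, the $\Pi_u$ preserve the range of $Q_{\nu_*}$. The map $-DS(\nu_*)$ sends this range onto $V$ and intertwines $\Pi_u$ with $\pi_u$. So $M=\Pi_{u_N}\cdots\Pi_{u_1}$ has spectral radius greater than one. Fix a small $\alpha>0$ for which this remains true. Take $q>1$, a norm, and a cone from Lemma 1 for $M$.

*Step 2: Use $\theta$ as a clock.* Choose $\omega>0$ with $\rho\omega^2/4=\alpha$. Let $h(\theta)=-\theta/\omega$, and regard $C$ as a function of $s=\omega\theta$. Equation (3) gives $ds=d\tau+\alpha\langle C'(s),d\Gamma\rangle$. We will have $C'(0)=C_1\succ0$, so $ds\ge d\tau$ near $s=0$. Using $s$ as time,
$$d\nu=-\nu\,ds+\widetilde Q_{s,\nu}[d\Gamma],\qquad\widetilde Q_{s,\nu}[\Gamma]=Q_\nu[\Gamma]+\alpha\langle C'(s),\Gamma\rangle\nu.\tag{15}$$
A continuous flow near $(0,\nu_*)$ remains continuous after this change of time.

*Step 3: Construct the loss.* Call $[\frac1{j+1},\frac1j]$ *stage $j$*, and divide it into $N$ equal pieces. On the $i$th piece, set $u=u_i$. On each piece, use rescaled copies of two fixed smooth profiles:

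- $\chi(s)\in[0,1]$ vanishes near the ends and equals one on the middle third.
- $p^0(s)$ is nondecreasing and gains $q^{-j}$, all within the middle third.

With $\gamma(s)=\exp(-s^{-1/2})$, define
$$\Lambda^0=\gamma\,(I-\chi\,uu^\top),\qquad d\Gamma^0=uu^\top dp^0.$$
Each derivative costs only a power of $j$, while $\gamma$ and $q^{-j}$ decay faster than every power. So $\Lambda^0$ and $d\Gamma^0/ds$ extend smoothly by zero to $s\le0$.

Let $\nu^0$ solve (15) with $\Gamma=\Gamma^0$, with $\nu^0(0)=\nu_*$, and with
$$C(s)=S(\nu^0(s))+\Lambda^0(s).$$
After substituting for $C'$, the equation is linear in $d\nu^0/ds$. Its coefficient matrix tends to the identity as $s\to0$. It is therefore a smooth ODE near zero, and $C'(0)=C_1$. Extend $C$ to a smooth positive definite function on $\mathbb R$, and set $H=\frac2\rho C^{-1}$. By construction, $\nu^0$ is a solution with slack $\Lambda^0$.

*Step 4: Each piece applies one projection.* Let $\nu$ be any solution on a piece of stage $j$, and put $e=\nu-\nu^0$. We claim that there is $c_0>0$ such that
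$$|e_{\rm in}|\le c_0q^{-j}\quad\Longrightarrow\quad e_{\rm out}=\Pi_ue_{\rm in}+o(|e_{\rm in}|).\tag{16}$$
All $o(\cdot)$ terms refer to $j\to\infty$, uniformly over solutions.

Measure $p=\operatorname{tr}\Gamma$ and $p^0$ from the start of the piece, and let $y=p-p^0$. Work on an initial part of the piece where $|e|\le q^{-j}$. Let $\bar e$ and $\bar y$ be the maxima of $|e|$ and $|y|$ there.

The slack of $\nu$ is $\Lambda=\Lambda^0+O(\bar e)$, and $q^{-j}/\gamma\to0$. Hence any unit kernel vector of $\Lambda$ is, up to sign, $v=u+O(\bar e/\gamma)$. Wherever $p$ increases,
$$d\Gamma=\big(uu^\top+O(\bar e/\gamma)\big)\,dp,\qquad u^\top\Lambda u=(u-v)^\top\Lambda(u-v)=o(\bar e).\tag{17}$$
Subtract the two copies of (15). Since $p\le q^{-j}+\bar y$, we find
$$e=e_{\rm in}+\int\widetilde Q_{s,\nu^0}[uu^\top]\,dy+o(\bar e+\bar y).$$
For fixed $u$, the integrand is smooth in $s$ and equals $r_u$ at $s=0$. Integration by parts turns the integral into $r_uy+o(\bar y)$. As $r_u\ne0$, it follows that $\bar y=O(\bar e)$. With $y_*=-n_ue_{\rm in}/(n_ur_u)$, we obtain
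$$e=e_{\rm in}+r_uy+o(\bar e),\qquad u^\top\Lambda u=\gamma(1-\chi)+(n_ur_u)(y-y_*)+o(\bar e).\tag{18}$$

There is thus a closed interval $\mathcal I$ around $y_*$, of length $o(\bar e)$, with two properties. By (17), $p$ increases only when $y\le\max\mathcal I$. By feasibility, $y\ge\min\mathcal I$ whenever $\chi=1$, and in particular whenever $p^0$ increases. So the distance from $y$ to $\mathcal I$ never increases.

Since $y$ starts at zero, (18) gives $\bar e+\bar y\le K|e_{\rm in}|$ for a constant $K$. Take $c_0<1/K$. Then $|e|$ never reaches $q^{-j}$, and the estimates hold on the whole piece.

Moreover, $y$ must reach $\mathcal I$. Otherwise it lies above $\mathcal I$ on the middle third, and hence throughout the piece. Then $p\equiv0$, and $y$ ends at $-q^{-j}$, contradicting $\bar y<q^{-j}$. So $y$ ends at $y_*+o(|e_{\rm in}|)$, which proves (16).

*Step 5: No flow is continuous.* Suppose that a central flow exists. Its trajectories are solutions by Corollary 1. Write $a_j=q^j\|e(1/j)\|$. By (16) and Lemma 1, there is $c>0$ such that the following holds for all large $j$. If $e(1/(j+1))$ lies in the cone and $a_{j+1}\le c$, then $e(1/j)$ lies in the cone and $a_j\ge a_{j+1}$.

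Fix a large $j_0$ and a vector $e_*$ of norm one in the cone. For large $J>j_0$, start the flow at $s=1/J$ from $\nu^0(1/J)+\zeta e_*$, where $0\le\zeta\le cq^{-J}$. These states are feasible, because the slack of $\nu^0$ there is $\gamma I$.

The quantity $\max_{j_0\le j\le J}a_j$ is continuous in $\zeta$. It vanishes at $\zeta=0$ by (16), and it is at least $c$ at the other endpoint. Choose $\zeta$ so that it equals $c$. Then $a_J\le a_{J-1}\le\dots\le a_{j_0}=c$.

At $s=1/j_0$, this trajectory is at distance $cq^{-j_0}$ from the one with $\zeta=0$. Yet both starting points converge to $(0,\nu_*)$ as $J\to\infty$. This contradicts continuity. ∎

### 7.4 Proof of Theorem 2

The two conditions on the range of $\mathsf B_\nu$ persist at nearby states. By Lemma 6, there are arbitrarily close states at which $k(u,u)>0$ for some $u$. At each of them, Proposition 2 rules out an expanding product. Proposition 1 then makes $\mathsf B$ self-adjoint and positive semidefinite there. Both properties pass to the limit. ∎

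## 8 Central Flow Beyond the Adam Family

We apply the criterion to structured preconditioners. Here the gradient $g$ is an $a\times b$ matrix $G$ with $a,b\ge2$. All methods use moving averages as in (1), without grafting or update clipping. A constant learning rate only rescales $S$, so we omit it.

### 8.1 Reciprocal Methods

Let $Q$ be the orthogonal projection onto the symmetric part of a matrix algebra that contains $I$ and is closed under transposition. Let $S(\nu)=(\nu^{1/2}+\epsilon_0I)^{-1}$ for $\nu\succ0$, with $\epsilon_0\ge0$. This covers Adam, blockwise scalar Adam, full-matrix Adam, and one-sided Shampoo.

In an eigenbasis of $\nu$, the operator $-DS(\nu)$ multiplies each entry by a positive divided difference. It is therefore self-adjoint and positive definite, and (4) holds with $W=-DS$. Theorem 1 applies to all these methods.

### 8.2 Shampoo

Shampoo has states $(X,Y)$ with $X,Y\succ0$ and $\operatorname{tr}X=\operatorname{tr}Y$. For an exponent $r>0$,
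$$Q[gg^\top]=(GG^\top,G^\top G),\qquad S=X^{-r}\otimes Y^{-r}.$$
The statistic maps onto the pairs of equal trace. The only variations annihilated by $DS$ are multiples of $(X,-Y)$, which the trace constraint excludes. So Shampoo is minimal.

**Corollary 2.** *No minimal method with the statistic $(GG^\top,G^\top G)$ and a Kronecker step matrix $S_1(\nu)\otimes S_2(\nu)$ has a central flow on every valley loss.*

*Proof.* Otherwise Theorem 3 gives $\operatorname{range}DS=\operatorname{range}Q^*=\{E_1\otimes I+I\otimes E_2\}$. The range of $DS$ also lies in $\{E_1\otimes S_2+S_1\otimes E_2\}$. These spaces have the same dimension, so they coincide. But $E_1\otimes S_2$ belongs to the first for all $E_1$ only if $S_2$ is scalar. Likewise $S_1$ is scalar. This holds at every state, contradicting the injectivity of $DS$. ∎

The loss built in Section 7.3 is elaborate. For standard Shampoo, a fixed quadratic already suffices.

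**Proposition 3.** *Shampoo with $r=1/4$ on a $4\times4$ layer has no central flow on some fixed convex quadratic. The failure occurs at a state with two critical eigenvalues.*

*Proof.* Let $\nu_*$ be given by $X=Y=\operatorname{diag}(1,16,1,16)$. With $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, take the gradient directions
$$u=\operatorname{diag}(\sqrt2\,I_2,\sqrt3\,J),\qquad v=\operatorname{diag}(\sqrt3\,J,\sqrt2\,I_2),$$
viewed as vectors in $\mathbb R^{16}$. Add $I_2$ to one block of both $X$ and $Y$. To first order, the step sizes on that block's diagonal fall by $65/128$ in total, and those on its antidiagonal by $34/128$. Hence
$$k(u,u)=k(v,v)=\frac{4\cdot65+9\cdot34}{128}=\frac{566}{128},\qquad k(u,v)=k(v,u)=\frac{6\cdot99}{128}=\frac{594}{128}.$$
Each oscillation suppresses the other more than itself. Let $C$ be $S(\nu_*)$ plus the orthogonal projector onto $\{u,v\}^\perp$.

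The sign change $G\mapsto\operatorname{diag}(1,-1,1,-1)\,G\operatorname{diag}(1,-1,-1,1)$ fixes $u$ and reverses $v$. It preserves the loss, the method, and the law of the noise. A deterministic limit started at an invariant state therefore stays invariant. At invariant states near $\nu_*$, the slack splits into even and odd blocks. Their smallest eigenvalues $\lambda_+$ and $\lambda_-$ are simple. Cross terms of $\Gamma$ drop out by parity, so
$$d\lambda_\pm=-c_\pm\,d\tau+k_{\pm+}\,dp_++k_{\pm-}\,dp_-,\qquad dp_\pm\ge0,\qquad\lambda_\pm\,dp_\pm=0.$$
At $\nu_*$, we have $c_+=c_->0$ and $k_{-+}/k_{++}=k_{+-}/k_{--}=594/566$.

Fix $1<\mu<594/566$. Near $\nu_*$, and while $\lambda_->0$, we have $d(\lambda_--\mu\lambda_+)\ge c\,d\tau$ for a fixed $c>0$. For small $\zeta>0$, the invariant state $\nu_*+\zeta Q[uu^\top]$ has $\lambda_->\mu\lambda_+>0$. The flow from it therefore satisfies $\lambda_--\mu\lambda_+\ge c\tau$ for a short time independent of $\zeta$.

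By continuity, so does the flow from $\nu_*$. Exchanging $u$ and $v$ gives $\lambda_+-\mu\lambda_-\ge c\tau$ for the same trajectory. Adding the two inequalities gives $\lambda_++\lambda_-<0$, contradicting feasibility. ∎

### 8.3 Loss Spikes

What happens when $k_\nu(u,u)<0$? Lemma 6 rules out a central flow. The next theorem shows that the failure is visible in the loss and survives perturbation.

**Theorem 4.** *Suppose that $k_{\nu_*}(u,u)<0$ for some $\nu_*$ and $u$. There is a nonempty open set of pairs $(H,\nu_0)$, with $H\succ0$ fixed and $\Lambda(\nu_0)\succ0$, that have the following property. For every fixed $z_0$, there is $c>0$ such that*
$$\mathbb P\Big(L(w_t)\ge\frac c{1-\beta_2}\ \text{ for some }t\le\frac2{1-\beta_2}\Big)\to1\qquad\text{as }\beta_2\to1.$$

For comparison, Theorem 1 keeps the loss of a reciprocal method at $o(1/(1-\beta_2))$.

*Proof.* Normalize $u$, and take the quadratic (10) with $\nu_0=\exp(1)\,\nu_*$. By (A2), the slack strictly decreases along the ray $e^{-\tau}\nu_0$. It first becomes singular at $\tau=1$. For all nearby $(H,\nu_0)$, it first becomes singular at some $\tau_1<2$, with a one-dimensional kernel on which $k<0$. Fix such a pair.

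If the claim fails, there is a sequence of realizations in $\mathcal E_\varepsilon$ with $\max_{t\le2/\varepsilon}\varepsilon L(w_t)\to0$. By (6), $\max_t\varepsilon|z_t|^2\to0$. Use the arclength clock $s_t=\varepsilon t+\operatorname{tr}Z_t$, as in Efendiev and Mielke (2006). Stop at $s=2$, or on leaving a compact neighborhood of the ray segment. In this clock, $\varepsilon t$, $\nu_t$, and $Z_t$ are uniformly Lipschitz. A subsequence converges, Lemma 3 applies, and
$$d\tau+\operatorname{tr}dZ=ds.\tag{19}$$

While $\Lambda\succ0$, we have $dZ=0$. So the limit follows the ray and reaches the singular point at $s=\tau_1$, before it is stopped. Just afterward, both coefficients in (11) are negative. By (5), $\operatorname{tr}d\Gamma$ is comparable to $\operatorname{tr}dZ$. Thus (19) makes $\lambda$ strictly decreasing, and the slack becomes nonsingular with a negative eigenvalue. Lemma 3 then gives $dZ=0$ and $d\tau=0$, contradicting (19). ∎

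**SOAP.** We take SOAP with exact eigenvectors at every step. Its state is $(X,Y,V)$, where $X,Y\succ0$ have simple spectra and $V$ has positive entries. Let $U_X$ and $U_Y$ be the eigenbases, ordered by decreasing eigenvalue, and let $\widetilde G=U_X^\top GU_Y$. Then
$$Q_\nu[gg^\top]=(GG^\top,G^\top G,\widetilde G^{\odot2}),\qquad g^\top Sg=\sum_{i,j}\widetilde G_{ij}^2\,V_{ij}^{-1/2}.$$
Assumption (A1) holds with $\ell=\operatorname{tr}X$, and (A2) holds by homogeneity. Take
$$X=\begin{pmatrix}7&0\\0&6\end{pmatrix},\quad Y=\begin{pmatrix}8&0\\0&5\end{pmatrix},\quad V=\begin{pmatrix}6&1\\2&4\end{pmatrix},\quad G=\begin{pmatrix}0&1\\0&1\end{pmatrix}.$$
This is the state produced by uncorrelated gradient entries with second moments $V$. Add $\zeta Q_\nu[gg^\top]$ to it. To first order, the left eigenvectors rotate to $(1,\zeta)$ and $(-\zeta,1)$, while the right eigenvectors stay fixed. Therefore
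$$k(g,g)=-\frac d{d\zeta}\left[\frac{(1+\zeta)^2}{\sqrt{1+\zeta}}+\frac{(1-\zeta)^2}{\sqrt{4+\zeta}}\right]_{\zeta=0}=-\frac7{16}.$$
The oscillation turns the eigenbasis so that more of it falls in a coordinate with a long step. Only $V_{12}$, $V_{22}$, and $X_{11}-X_{22}$ enter the computation, so the example embeds in every larger layer.

**Adafactor.** The state consists of the row sums $X_i$ and column sums $Y_j$ of the averaged $G^{\odot2}$, with common total $m$. The step size of entry $(i,j)$ is $S_{ij}=(m/(X_iY_j))^{1/2}$. A variation annihilated by $DS$ must rescale $X$ and $Y$ by a common factor, and (A2) excludes this. So the method is minimal.

For the coordinate directions, $k(e_{11},e_{22})=-S_{11}/(2m)$ and $k(e_{22},e_{11})=-S_{22}/(2m)$. These generally differ. By Theorem 3, Adafactor fails to have a central flow on some valley loss for every $a,b\ge2$.

On larger layers it also spikes. Take $a=b$ and $X=Y$, with $m=1$ and $X_1=3/4$. Let $G$ be diagonal with $G_{ii}^2=X_iy_i$, where $y=(5,1,\dots,1)$. Then $\sum_iG_{ii}^2=4$, and
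$$k(g,g)=\sum_iy_i(y_i-2)=16-a.$$
Theorem 4 applies whenever $a\ge17$. Here the oscillation raises the total $m$, which lengthens the steps of the small rows and columns.

## 9 Conclusion

In quadratic valleys with a vanishing noise floor, a minimal adaptive method with $d,n\ge3$ has a central flow on every loss exactly when its response to oscillations descends the edge coupling. When the statistics are fixed and the state space is convex, this means that the step matrix is the gradient of a concave function. The Adam family has this structure. Shampoo, Adafactor, and SOAP, in the forms studied here, do not.

**Limitations.** The loss is quadratic in the preconditioned weights, and the remaining weights use gradient descent. The results are asymptotic at fixed momentum, and we give no rates. A nonreciprocal method may still have a central flow on many losses. In particular, our Shampoo counterexamples use special states, and only the failures in Theorem 4 are shown to occur on open sets. We have not tested whether this mechanism explains spikes in trained networks.

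**Future work.** Natural next steps are to treat curved valleys and minibatch noise, and to determine whether grafting or clipping restores a continuous limit. It would also be useful to measure $k_\nu(u,u)$ along the critical direction during training, as a possible warning of spikes.

## Appendix A: The Noise Floor

This appendix proves the two lemmas of Section 5.2.

*Proof of Lemma 1.* Split $e=e^++e^-$, where $e^+$ belongs to the eigenvalues of modulus greater than one. Choose norms on the two subspaces and numbers $1<q_-<q_+$ such that $\|Me^+\|\ge q_+\|e^+\|$ and $\|Me^-\|\le q_-\|e^-\|$. Rescale the first norm so that $\|e_*^+\|\ge\|e_*^-\|$.

Use the norm $\max(\|e^+\|,\|e^-\|)$ and the cone $\{\|e^+\|\ge\|e^-\|\}$. Set $q=(q_++q_-)/2$ and $\delta=(q_+-q_-)/2$. Then $\|e'^+\|\ge q\|e\|\ge\|e'^-\|$. ∎

*Proof of Lemma 2.* We use the two-trajectory argument of Jin et al. (2017). In the variable $y=(x,\sqrt\varepsilon\,w,\sqrt\varepsilon\,m)$, the iteration is
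$$y_{t+1}=\Phi_\varepsilon(y_t)+\sqrt\varepsilon\,\sigma\,(0,\xi_t,0).$$
The map $\Phi$ is smooth in $(y,\varepsilon)$. Its derivative in $y$ at $y=(x_*,0,0)$ and $\varepsilon=0$ is $M=\operatorname{diag}(I,A(x_*))$.

Since $x_*\notin\Omega$, the matrix $A(x_*)$ has an eigenvalue below $-1$. A corresponding left eigenvector has a nonzero weight component, because $(1-\beta)H$ is invertible. So some noise coordinate $i$ points in a direction to which Lemma 1 applies. For small $\delta$ and $\varepsilon$, the derivative $D\Phi_\varepsilon$ is within the tolerance of that lemma throughout the convex set $\{|x-x_*|\le\delta,\ \sqrt\varepsilon|z|\le\delta\}$.

Condition on all the noise except the $i$th coordinate of $\xi_t$. Suppose that two values of this coordinate both keep the iterates in the set for $N$ further steps. The difference of the two trajectories grows by a factor of at least $q$ per step. So the two values differ by $O(q^{-N}/(\sqrt\varepsilon\,\sigma))$. A union bound over $t$ shows that the event in the lemma has probability
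$$O\big(T\,\varepsilon^{-3/2}\,\sigma^{-1}\,q^{-a/\varepsilon}\big).$$
This tends to zero because $\varepsilon\log(1/\sigma)\to0$.

Cover the complement of $\Omega$ by countably many balls $B(x_*,\delta/2)$, and take $(a,T)=(1/j,j)$ for $j\in\mathbb N$. This gives countably many bad events, each with probability tending to zero. Let $\mathcal E_\varepsilon$ exclude the first $j(\varepsilon)$ of them, where $j(\varepsilon)\to\infty$ slowly enough. The lemma then holds at every point of each ball, with $\delta/2$ in place of $\delta$. ∎

## Appendix B: Three Symmetric Matrices

This appendix proves the algebraic fact used in Proposition 1.

**Lemma 7.** *Let $d\ge3$. Let $V\subset\mathrm{Sym}$ be a subspace of dimension at least three that contains a positive definite matrix. Then $\dim\{Eu:E\in V\}\ge3$ for a dense open set of $u$.*

*Proof.* The condition is the nonvanishing of a polynomial minor, so one such $u$ suffices. After a congruence, $V$ contains independent matrices $I$, $E_1$, and $E_2$.

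We may assume that $\operatorname{rank}(E_1-\lambda I)\ge2$ for every $\lambda$. Indeed, suppose that neither $E_1$ nor $E_2$ has this property. After shifting and rescaling, they are $aa^\top$ and $bb^\top$ for independent vectors $a$ and $b$. Their difference has a positive, a negative, and a zero eigenvalue, so it can replace $E_1$.

Suppose that $u\wedge E_1u\wedge E_2u=0$ for all $u$. Let $E_1e=\lambda e$ with $e\ne0$. Differentiating $u\wedge(E_1-\lambda I)u\wedge E_2u=0$ at $u=e$ gives
$$e\wedge(E_1-\lambda I)v\wedge E_2e=0\qquad\text{for all }v.$$
The range of $E_1-\lambda I$ is orthogonal to $e$ and has dimension at least two. So $E_2e$ is parallel to $e$. Hence $E_1$ and $E_2$ are diagonal in a common basis. In that basis, $u=(1,\dots,1)$ makes $u$, $E_1u$, and $E_2u$ independent, which is a contradiction. ∎
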